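# THE COMPLEXITY OF SECANT LOWER BOUNDS FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of values of a convex function of $n$ variables determines a best lower bound on the minimum of that function over a polytope, and it may prove that a given point is optimal. We study the cost of recognizing that it does. For $N$ values and $M$ constraints the question is coNP-complete. It can be decided in time $\binom{N+M}{n+1}$ times a polynomial, and under the exponential time hypothesis the exponent cannot be reduced to $o(n)$.

The main result concerns termination tests that may also evaluate the function at new points, and that never wrongly declare a point $\varepsilon$-optimal. Let the function be 1-Lipschitz, let the polytope lie in the unit ball, and let $n^{-1/2}\le\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time test needs $\Omega(n/(\varepsilon^2\log(1/\varepsilon)))$ new values in the worst case, even when it is given $4n$ values that already prove exact optimality. A test that discards the table needs only $O(n/\varepsilon^2)$. If new evaluations also return subgradients, both bounds are of order $1/\varepsilon^2$.

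## 1. Introduction

We consider lower bounds and stopping rules for the convex program

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S,\tag{1.1}$$

where $S\subset\mathbb R^n$ is a non-empty polytope given by $M$ rational inequalities and $f$ is finite and convex on $\mathbb R^n$. Neither separability nor differentiability is assumed. The optimal value is denoted by $z^*$.

A *table* $T$ is a list of $N$ rational pairs $(x^j,v_j)$ with $v_j=f(x^j)$. An *interpolant* is any finite convex $g$ with $g(x^j)=v_j$ for all $j$. The *best bound* is

$$z(T)\equiv\inf\{\min_S g:\ g\text{ is an interpolant of }T\}.$$

The table *proves $x^j$ optimal* if $x^j\in S$ and $v_j=z(T)$.

For separable $f$, [Kao and Meyer (1979)] obtain lower bounds by extending secants through three values per variable, and they stop when the bound comes within a tolerance of the current value. They ask for tighter bounding procedures, and they observe that their non-separable extension can fail without differentiability. The number $z(T)$ is the most that any procedure can deduce from convexity and the data.

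Our main result, Theorem 4.1, says that in the worst case an efficient and rigorous stopping rule gains almost nothing from a table, even one that proves optimality. The rule must make nearly as many new evaluations as if it had no data. The following summary assumes $N,M=O(n)$, a 1-Lipschitz objective, $S$ in the unit ball, and a tolerance $n^{-1/2}\le\varepsilon\le\varepsilon_0$.

| Test | Time | Calls for values | Calls for subgradients (instead) |
|---|---|---|---|
| Algorithm 1 | $2^{O(n)}\cdot$ polynomial | $0$ | $0$ |
| Algorithm 2, which ignores the table | polynomial | $O(n/\varepsilon^2)$ | $O(1/\varepsilon^2)$ |
| Any test, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | polynomial | $\Omega\big(n/(\varepsilon^2\log\frac1\varepsilon)\big)$ | $\Omega(1/\varepsilon^2)$ |

Under the randomized gap exponential time hypothesis, the last row also holds for time $2^{o(n)}$. For $\varepsilon\le n^{-1/2}$ the lower bound on new values is $\Omega(n^2/\log n)$.

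Section 2 reviews earlier bounds and describes $z(T)$ geometrically. Section 3 treats its computation from the table alone, and Section 4 allows further evaluations. Open questions follow in Section 5, and the volume estimate behind the main theorem is proved in the Appendix.

## 2. Lower Bounds from Function Values

When every value comes with a subgradient, the best bound is the value of one linear program (LP), the cutting-plane problem of [Kelley (1960)].

Without subgradients, several constructions are available. [Meyer (1983)] compares primal and dual bounds for two-segment separable programming. [Orseau and Hutter (2023)] use secant bounds in line searches. [Song, et al (2021)] derive an affine underestimator on a box from $2n+1$ values. Closest to our setting are [Larson, et al (2019)], who show that a secant through $n+1$ points underestimates $f$ on certain cones, and who combine such secants into a non-convex lower model for integer problems.

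These constructions leave two questions:

(1) How hard is it to extract the best bound from a table?

(2) If it is hard, can a small number of new evaluations replace the computation?

We know of no earlier answer to either. The cost of *finding* an $\varepsilon$-optimal point without initial data is now nearly settled. [Protasov (1996)] uses $O(n^2\log n\log(1/\varepsilon))$ values. [Kerger (2026)] proves a deterministic lower bound $\Omega(n^2/\log n)$ at accuracy of order $n^{-1/2}$. [Zhang, et al (2026)] extend that bound to randomized methods and larger tolerances. Those lower bounds express a lack of information. They cannot answer question (2), where the necessary information is present from the start.

We begin with the standard description of interpolants (see [Boyd and Vandenberghe (2004), Section 6.5.5]). The possible subgradients at $x^j$ form the non-empty polyhedron

$$G_j\equiv\{p:\ v_j+p\cdot(x^i-x^j)\le v_i\text{ for all }i\}.$$

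Let $C_j(z)$ be the set of $y$ such that $v_j+p\cdot(y-x^j)\ge z$ for all $p\in G_j$. By LP duality,

$$C_j(z)=\Big\{x^j+\sum_i\lambda_i(x^j-x^i):\ \lambda\ge0,\ \ v_j+\sum_i\lambda_i(v_j-v_i)\ge z\Big\}.\tag{2.1}$$

Thus $C_j(z)$ is the region in which secants extended beyond $x^j$ establish the bound $z$.

**Lemma 2.1:** $z(T)\ge z$ if and only if the sets $C_j(z)$ cover $S$.

**Proof:** Every subgradient of an interpolant at $x^j$ belongs to $G_j$, so every interpolant is at least $z$ on $C_j(z)$. Conversely, suppose that $y\in S$ lies in none of these sets. Choose $p^j\in G_j$ with $v_j+p^j\cdot(y-x^j)<z$. Then $\max_j\{v_j+p^j\cdot(x-x^j)\}$ is an interpolant whose value at $y$ is below $z$. ▲

## 3. Computing the Best Bound

The sets (2.1) may have very many facets. One could examine the arrangement of all their bounding hyperplanes, but the resulting estimate of the work has an exponent of order $n^2$. The next lemma avoids the facets. It builds on the fact that reverse convex programs have basic optimal solutions [Hillestad and Jacobsen (1980)], and it recovers the relevant basic solution from a convex problem.

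**Lemma 3.1:** Let $\phi_1,\dots,\phi_N$ be finite concave functions. Let $(\zeta^*,y^*)$ be the lexicographically smallest solution of the $N+M$ inequalities

$$\zeta\ge\phi_j(y)\quad(j=1,\dots,N),\qquad y\in S.\tag{3.1}$$

There are $n+1$ of these inequalities such that $(\zeta^*,y^*)$ is the lexicographically largest point satisfying their reversals.

**Proof:** Choose affine functions $\ell_j\ge\phi_j$ with $\ell_j(y^*)=\phi_j(y^*)$. Replacing $\phi_j$ by $\ell_j$ in (3.1) gives a pointed polyhedron that contains $(\zeta^*,y^*)$ and lies in the original solution set. The point is therefore its lexicographic minimum.

Consequently the point is a vertex minimizing $\zeta+\delta y_1+\dots+\delta^ny_n$ for all small $\delta>0$. Some basis of $n+1$ active inequalities is optimal for a sequence of $\delta$ tending to zero. This basis defines a cone whose apex $(\zeta^*,y^*)$ is its lexicographic minimum. Reversing the basis inequalities gives the opposite cone, of which the apex is the lexicographic maximum.

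Since $\zeta\le\phi_j(y)$ implies $\zeta\le\ell_j(y)$, the reversals of the corresponding original inequalities define a subset of the opposite cone. That subset contains the apex. ▲

**Algorithm 1** (deciding whether $z(T)\ge z$):

(a) Discard the empty sets $C_j(z)$, and answer no if none remains. For the others put $\phi_j(y)\equiv-\operatorname{dist}_\infty(y,C_j(z))$.

(b) For each choice of $n+1$ inequalities in (3.1), reverse them and compute the lexicographically largest solution $(\zeta,y)$, if one exists.

(c) Answer no if one of the resulting points $y$ lies in $S$ and in no $C_j(z)$. Otherwise answer yes.

**Theorem 3.1:** For rational $z$, Algorithm 1 decides whether $z(T)\ge z$ in time $\binom{N+M}{n+1}$ times a polynomial in the input length.

**Proof:** The closed sets $C_j(z)$ fail to cover $S$ exactly when $\zeta^*<0$. In that case $y^*$ is uncovered, and step (b) produces it by Lemma 3.1. Correctness follows from Lemma 2.1. By (2.1), the condition $\zeta\le\phi_j(y)$ is a linear system with auxiliary variables. Each choice in step (b) therefore requires at most $n+1$ LPs of polynomial size, and each check in step (c) requires at most $N$. ▲

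For the hardness results we need tables with prescribed sets of possible subgradients. The difficulty is that a sample added to restrict a subgradient elsewhere also creates a lower bound of its own. One extra variable $b$ makes these unwanted bounds harmless.

**Lemma 3.2:** Let $P=\{p\in\mathbb R^d:a^i\cdot p\le\alpha_i,\ i\in I\}$. Let $J\subseteq I$ be non-empty, and suppose that each face $F_j=\{p\in P:a^j\cdot p=\alpha_j\}$, $j\in J$, is non-empty. Form the table in $\mathbb R^{d+1}$ that has

- the value $0$ at the origin;
- the value $\alpha_i$ at $(a^i,\alpha_i)$, for $i\in I$;
- the value $\alpha_j$ at $(a^j,\alpha_j-1)$ and $(a^j,\alpha_j-2)$, and the value $2\alpha_j$ at $(2a^j,2\alpha_j)$, for $j\in J$.

Then:

(a) For every choice of $p^j\in F_j$, the function $\max\{b,\ \max_{j\in J}p^j\cdot x\}$ of $(x,b)$ is an interpolant.

(b) For every interpolant $g$ there are $p^j\in F_j$ such that $g(x,b)\ge\max_{j\in J}p^j\cdot x$ everywhere.

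**Proof:** Part (a) follows by substitution. For (b), let $\mu+p\cdot x+\nu b$ be an affine minorant of $g$ that is exact at $(a^j,\alpha_j-1)$. The values at $(a^j,\alpha_j)$ and $(a^j,\alpha_j-2)$ force $\nu=0$, so $\mu+p\cdot a^j=\alpha_j$. The origin gives $\mu\le0$, and the point $(2a^j,2\alpha_j)$ gives $\mu\ge0$. The remaining entries now give $p\in P$, and hence $p\in F_j$. ▲

Two more variables allow arbitrary polytopes to serve as the faces.

**Lemma 3.3:** Let $Q_1,\dots,Q_t$ be non-empty polytopes in the unit $\ell_1$-ball of $\mathbb R^d$, given by rational inequalities, and let $\eta\in(0,1)$ be rational. Put $\psi(y)\equiv\max_j\min_{p\in Q_j}p\cdot y$. In polynomial time one can construct a table in $\mathbb R^{d+3}$ that has value $0$ at the origin, has an interpolant that is 1-Lipschitz in the maximum norm, and has the following properties.

(a) If $\psi\ge0$ everywhere, every interpolant is non-negative.

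(b) If $\psi(y)=-\rho<0$ for some $y\in[-1,1]^d$, some interpolant that is 1-Lipschitz in the maximum norm has minimum at most $-(1-\eta)\rho$ on $[-1,1]^{d+3}$.

**Proof:** Put $\theta=\eta/2$, $\delta=\theta/t^2$, $a^j=(\delta j,\,1-\delta j^2)$ and $c^j=(2j,1)$. Then

$$c^j\cdot a^i=1+\delta j^2-\delta(i-j)^2\ge\tfrac12 .$$

For $(p,a)\in\mathbb R^d\times\mathbb R^2$ and $j\le t$, define

$$F_j=(1-\theta)Q_j\times\{\theta a^j\},\qquad \sigma_j(p,a)=c^j\cdot(\theta a^j-a),$$
$$F_{t+j}=\{(0,-a^j)\},\qquad \sigma_{t+j}(p,a)=c^j\cdot(a^j+a).$$

All $2t$ sets lie in the unit $\ell_1$-ball. Each $\sigma_j$ vanishes on $F_j$ and is at least $\theta\delta$ on the other sets.

Define $P$ by the inequalities $\sigma_j\ge0$, together with $\lambda\le\Lambda\sigma_j$ for each affine inequality $\lambda\le0$ in the description of $F_j$. Here $\Lambda>0$ is an upper bound for all the functions $\lambda/(\theta\delta)$ on the unit ball. Then $P$ contains all $2t$ sets, and $P\cap\{\sigma_j=0\}=F_j$. Apply Lemma 3.2. The interpolants in part (a) of that lemma are 1-Lipschitz in the maximum norm.

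Suppose that an interpolant is negative at $(y,w,b)$. Then for each $j\le t$ we have $a^j\cdot w>0$ and $(1-\theta)p^j\cdot y+\theta a^j\cdot w<0$ for some $p^j\in Q_j$. Hence $\psi(y)<0$, which proves (a). For (b), choose $p^j\in Q_j$ with $p^j\cdot y\le-\rho$, and evaluate the corresponding interpolant at $w=(0,\rho)$, $b=-1$. ▲

**Theorem 3.2:** Let $S=[-1,1]^n$, and consider tables with value $0$ at the origin.

(a) Deciding whether the table proves the origin optimal is coNP-complete. For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish this case from the case in which some interpolant that is 1-Lipschitz in the maximum norm has minimum at most $-1+\eta$ on $S$.

(b) Under the exponential time hypothesis, no algorithm decides the question in time $\varphi(n)L^{o(n)}$, where $L$ is the input length and $\varphi$ is computable.

**Proof:** The set $C_j(0)$ is described by one inequality for each member of a finite set of points and rays generating $G_j$, and these generators can be taken of polynomial size. An uncovered point of $S$ violates one such inequality for each $j$. The resulting linear system has a solution of polynomial size, which can be checked using (2.1). Thus the problem is in coNP.

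Given a 3-CNF formula, represent the $i$th variable by $-e^i$ and its negation by $e^i$, where $e^i$ is the $i$th unit vector. Let $Q_j$ be the convex hull of the literals of clause $j$. A satisfying assignment $y\in\{\pm1\}^d$ has $\psi(y)=-1$. Conversely, if $\psi(y)<0$, the signs of $y$ satisfy the formula. Lemma 3.3 gives (a).

For (b), take a graph on $\{1,\dots,B\}$, an integer $k$, and variables $y_0,\dots,y_k$. Identify linear forms with their coefficient vectors, divided by $B+1$. For $1\le i\le k$, use the one-point polytopes given by $-y_i$ and $y_i-By_0$. For $1\le i<i'\le k$ and each ordered pair $a,a'$ of equal or non-adjacent vertices, use the convex hull of

$$y_i-(a-1)y_0,\quad ay_0-y_i,\quad y_{i'}-(a'-1)y_0,\quad a'y_0-y_{i'}.$$

If $\psi(y)<0$, then $0<y_i<By_0$ and the vertices $\lceil y_i/y_0\rceil$ form a $k$-clique. Conversely, a clique $a_1,\dots,a_k$ gives $\psi<0$ at every positive multiple of $(1,a_1-\frac12,\dots,a_k-\frac12)$. Lemma 3.3 therefore reduces $k$-Clique to a table of polynomial size with $n=k+4$. Under the hypothesis, $k$-Clique has no algorithm with running time $\varphi(k)B^{o(k)}$ [Chen, et al (2006)]. ▲

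In part (a), the bound $-1$ follows from the Lipschitz constant alone. Unless $\mathrm P=\mathrm{NP}$, no efficient rule can be sure of improving on it by a constant, even when the best bound is $0$.

## 4. Termination Tests with Further Evaluations

A method that cannot interpret its data can still evaluate $f$ again. For separable $f$ this is cheap: Theorems 3.1 and 3.2 of [Kao and Meyer (1979)] confirm an optimal point to any tolerance from $2n+1$ closely spaced values. We now determine the cost in the non-separable case. Norms are Euclidean unless marked otherwise.

The input consists of a polytope $S$ in the unit ball with $0\in S$, a table $T$ with an entry at $0$, and a tolerance $\varepsilon$. The unknown $f$ is a 1-Lipschitz interpolant of $T$. A *value oracle* returns $f(x)$ at any rational $x\in\mathbb R^n$, to as many binary places as are requested. A *subgradient oracle* also returns a subgradient to that precision. Reading the digits counts toward the running time.

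A *termination test* is a randomized algorithm that may or may not *confirm* the origin, subject to two requirements:

(4.1) For all coin tosses and all admissible oracle answers, it confirms only if $f(0)\le z^*+\varepsilon$.

(4.2) If $T$ proves the origin optimal, it confirms with probability at least $2/3$.

Any procedure that computes rigorous lower bounds, and comes within $\varepsilon$ of $z(T)$ with probability $2/3$, gives such a test. Algorithm 1 gives a test with no oracle calls.

We use the following form of the PCP theorem [Feige (1998)]. Consider formulas in $k$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a fraction $\gamma$ of the clauses. By *randomized Gap-ETH* we mean the hypothesis that, for some such $\gamma$, this problem needs randomized time $2^{\Omega(k)}$ (cf. [Dinur (2016)], [Manurangsi and Raghavendra (2017)]).

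**Theorem 4.1:** There are constants $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon=\varepsilon(n)\in(0,\varepsilon_0]$ be rational and computable in time polynomial in $n$, and put $m=\min\{n,\varepsilon^{-2}\}$. Suppose that a termination test for this tolerance makes, for all large $n$, at most

$$c_0\,\frac{nm}{\ln m}\ \text{ calls to a value oracle,}\qquad\text{or at most}\qquad c_0\,m\ \text{ calls to a subgradient oracle.}$$

If the test runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in time $2^{o(n)}$ times a polynomial, then randomized Gap-ETH is false. Both conclusions hold even if the test is defined only for $N\le4n$ and $M\le6n$.

The reduction must answer oracle calls without knowing whether its formula is satisfiable. It does so from a random maximum of linear functions, each having a private coordinate. Functions of this form, and the product structure of the information they reveal, are used in [Kerger (2026)]. Random maxima are used in [Zhang, et al (2026)].

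Here the answers must also leave room for a satisfying assignment that the reduction does not know. We split the assignment into two shares, each uniformly distributed by itself, and let each linear piece see only one share. Such masking is familiar from zero-knowledge proofs (see [Kilian, et al (1997)]).

Fix a formula $\Phi$ as above, write truth values as $\pm1$, and put $\beta=\gamma/3$. Let $Z$ consist of the $(u^1,u^2)\in[-1,1]^{2k}$ satisfying

$$\sum_{i\in C}(\sigma_iu^1_i+\sigma'_iu^2_i)\le4\tag{4.3}$$

for each clause, with variable set $C$, and each of the eight choices of signs for which the assignment $(\sigma_i\sigma_i')_{i\in C}$ violates that clause. We write $\circ$ for the componentwise product.

**Lemma 4.1:** If $\xi$ satisfies $\Phi$, then $(\theta,\theta\circ\xi)\in Z$ for every $\theta\in\{\pm1\}^k$. If $\Phi$ is far, then $\|u^1\|_1+\|u^2\|_1\le2(1-\beta)k$ on $Z$.

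**Proof:** In the first case, at least one of the six terms in (4.3) equals $-1$. In the second case, let $\sigma,\sigma'$ be sign vectors of $u^1,u^2$. The assignment $\sigma\circ\sigma'$ violates at least $5\gamma k/3$ clauses. For each of them, (4.3) gives $\sum_{i\in C}(2-|u^1_i|-|u^2_i|)\ge2$. Since each variable occurs five times, $\sum_{i=1}^k(2-|u^1_i|-|u^2_i|)\ge2\gamma k/3$. ▲

Let $t$ be even with $2\le t\le2k$. For $c=1,\dots,t$, write $u^c$ for $u^1$ if $c$ is odd and for $u^2$ if $c$ is even. The variables are $s,b\in\mathbb R$, $u^1,u^2\in\mathbb R^k$ and $y\in\mathbb R^t$. We postpone the scaling into the unit ball, and define $S$ by

$$0\le s\le1,\qquad (u^1,u^2)\in sZ,\qquad \sum_cy_c=0,\qquad |y_c|\le2,\qquad |b|\le1 .$$

These constraints are linear. For $W=(w^1,\dots,w^t)$ with *rows* $w^c\in[-1,1]^k$, put

$$h_W\equiv(1-\beta)s+\max_c\Big\{y_c-\frac{w^c\cdot u^c}{k}\Big\},\qquad f_W\equiv\max\{b,h_W\}.\tag{4.4}$$

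To construct the table, let $(p_0,p^1,p^2,\pi)$ denote the coefficients of $(s,u^1,u^2,y)$. Let $P$ be the polytope

$$p_0=1-\beta,\quad \sum_c\pi_c=1,\quad 0\le\pi_c\le1,\quad k|p^1_i|\le\sum_{c\text{ odd}}\pi_c,\quad k|p^2_i|\le\sum_{c\text{ even}}\pi_c .$$

Its face $\pi_c=1$ consists exactly of the possible gradients of the $c$th piece of $h_W$. Lemma 3.2, applied to these $t$ faces, gives a table $T$ with at most $4k+5t+5$ entries. Every $f_W$ interpolates $T$, and every interpolant dominates some $h_W$.

**Lemma 4.2:** If $\Phi$ is far, then $T$ proves the origin optimal.

**Proof:** Bound the maximum in (4.4) below by the average. By Lemma 4.1, on $S$ we obtain

$$h_W\ge(1-\beta)s-\frac{\|u^1\|_1+\|u^2\|_1}{2k}\ge0$$

for every $W$. Thus every interpolant is non-negative on $S$. ▲

Put $D=kt$ and $\eta=\beta/4$. Let $\Omega\subset\mathbb R^D$ be the set of $W$ whose entries all have absolute value in $[1-\eta,1]$. It is a union of $2^D$ cubes of side $\eta$.

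The oracle for $f_W$ rounds down to the requested precision. As a subgradient it uses the gradient of the piece $b$ if $b\ge h_W$, and otherwise that of the active piece of least index.

**Lemma 4.3:** There is a constant $c_1>0$, depending only on $\beta$, with the following property. Let $\Phi$ be satisfiable. Suppose that an algorithm with bounded running time makes at most $c_1D/\ln t$ value calls, or at most $c_1t$ subgradient calls, to $f_W$. Suppose also that for $W\in\Omega$ it confirms only if $\min_Sf_W\ge-\beta/2$. Then, for $W$ uniform on $\Omega$, it confirms with probability at most $\exp(-\beta^2D/64)$.

**Proof:** This is proved in the Appendix. ▲

**Proof of Theorem 4.1:** Take $\varepsilon_0=\beta/72$. Given $\Phi$, set $n=4k+2$, and let $t$ be the largest even integer not exceeding $\min\{2k,(\beta/(36\varepsilon))^2\}$. Then $2\le t\le m$, and $t$ is at least a constant multiple of $m$. Add $2k-t$ idle variables, equal to zero in $S$ and in $T$. The dimension is now $n$, and

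$$N\le14k+5\le4n,\qquad M\le\tfrac{64}3k+6\le6n .$$

*Scaling.* Let $k'=\lceil\sqrt k\rceil$ and $t'=\lceil\sqrt t\rceil$. Present the problem to the test in the coordinates $\frac13(s,b,u^1/k',u^2/k',y/t')$, with all function values divided by $9t'$. Points of $S$ then have squared norm at most $8/9$. The gradients of the pieces have norm at most $3\sqrt{5+t'^2}/(9t')\le1$. The input is therefore admissible.

In the original units the tolerance is $9t'\varepsilon\le18\sqrt t\,\varepsilon\le\beta/2$. By (4.1), the test confirms only if $\min_Sf_W\ge-\beta/2$. For a sufficiently small $c_0$, its number of calls is within the limits of Lemma 4.3.

*The experiment.* Choose $W$ uniformly in $\Omega$ and run the test with the oracle for $f_W$. If $\Phi$ is far, Lemma 4.2 and (4.2) show that it confirms with probability at least $2/3$. If $\Phi$ is satisfiable, Lemma 4.3 shows that this probability tends to zero as $k\to\infty$.

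*Finite precision.* Let $\tau$ bound both the input length and the running time. The test has only $2^{O(\tau)}$ possible queries. All their answers are determined by comparisons between pieces, and by comparisons of pieces or gradient entries with rounding thresholds. These are the signs of $2^{\mathrm{poly}(\tau)}$ affine functions of $W$, with rational coefficients of length $\mathrm{poly}(\tau)$.

The entries of $W$ are independent and have bounded densities. Hence a non-constant function in this family lies within $2^{-j}$ of zero with probability at most $2^{\mathrm{poly}(\tau)-j}$. By a union bound, sampling $W$ to $\mathrm{poly}(\tau)$ binary places reproduces every answer with probability at least $0.99$.

The experiment can thus be performed in randomized time $\mathrm{poly}(\tau)$, and it distinguishes satisfiable from far formulas with bounded error. Since $n=4k+2$, both conclusions follow. ▲

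Spending fewer calls only on tables that do prove optimality would not help. Such a test could be stopped, without confirming, as soon as it exceeded its budget, and Theorem 4.1 would then apply.

It remains to show that the table can be discarded at little cost. The following test combines known ingredients: finite differences at random points [Lee, et al (2017)] and averaged linear minorants [Nemirovski, et al (2010)].

**Algorithm 2** (no use of the table):

(a) Put $K=\lceil16/\varepsilon^2\rceil$, $H=\lceil120nK/\varepsilon\rceil$, $h=\varepsilon/(20nH)$ and $x^1=0$.

(b) For $i=1,\dots,K$, choose $y^i$ uniformly in $x^i+\{h,2h,\dots,Hh\}^n$. Compute the vectors $d^-$ and $d^+$ of backward and forward coordinate secant slopes at $y^i$, with step $h$. Put $\Delta_i=\|d^+-d^-\|_1$ and

$$\ell_i(x)=f(y^i)+d^+\cdot(x-y^i)-3\Delta_i .$$

Let $x^{i+1}$ be the projection of $x^i-(\varepsilon/8)d^+$ on $S$.

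(c) Compute $z=\min_S\frac1K\sum_i\ell_i$, and confirm if $f(0)\le z+\varepsilon$.

**Theorem 4.2:** For $0<\varepsilon<1$, Algorithm 2 gives a termination test with $O(n/\varepsilon^2)$ value calls. Its running time is polynomial in the input length and $1/\varepsilon$. With a subgradient oracle, $O(1/\varepsilon^2)$ calls suffice.

**Proof:** Every subgradient at $y^i$ lies componentwise between $d^-$ and $d^+$, and $\|x-y^i\|_\infty\le3$ on $S$. Hence $\ell_i\le f$ on $S$ for all coin tosses, which gives (4.1).

Along a line of the grid, the differences between forward and backward slopes telescope to at most $2$. Thus $\mathbb E\Delta_i\le2n/H$. By Markov's inequality, with probability at least $2/3$ every $\Delta_i$ is at most $\varepsilon/20$. In that event $\|d^+\|\le2$ at each step. Since $\|y^i-x^i\|\le\varepsilon/20$, we also have $\ell_i(x^i)\ge z^*-0.3\varepsilon$.

With $\lambda=\varepsilon/8$, the projection satisfies, for each $x\in S$,

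$$\|x^{i+1}-x\|^2\le\|x^i-x\|^2-2\lambda\big(\ell_i(x^i)-\ell_i(x)\big)+4\lambda^2 .$$

Summation shows that the average of $\ell_i(x^i)-\ell_i(x)$ is at most $1/(2\lambda K)+2\lambda\le\varepsilon/2$. Hence $z\ge z^*-0.8\varepsilon$, which gives (4.2).

In finite precision, request values and round the iterates to within a sufficiently small inverse polynomial in $n/\varepsilon$. Widen $[d^-,d^+]$, lower $f(y^i)$ and raise $f(0)$ by the known errors. This preserves (4.1) and changes the final estimate by less than $0.2\varepsilon$. With a subgradient oracle, take $y^i=x^i$ and use the returned vector in place of the slopes. ▲

## 5. Directions for Further Research

Requirement (4.1) is essential to our proof. We do not know how many evaluations a polynomial-time test needs if it may confirm wrongly with small probability. A nearly linear upper bound would separate rigorous stopping rules from statistical ones.

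For value oracles, Theorems 4.1 and 4.2 differ by a factor of order $\log(1/\varepsilon)$ when $\varepsilon\ge n^{-1/2}$. Below that tolerance our lower bound does not grow further, and the correct dependence on $\varepsilon$ is open.

The hardness results are worst-case statements about specially constructed tables. Tables generated by a particular method may be easier, as those of Algorithm 2 are. It would be useful to identify sampling patterns for which $z(T)$ can be approximated efficiently, and to decide whether Theorem 4.1 persists for network constraints.

## Appendix

We prove Lemma 4.3. The first step shows that a confirming run must exclude almost all sign patterns of $W$. The second shows that few oracle calls rarely do so, even with exact answers.

Fix the coin tosses of the algorithm. By adding idle calls, assume that it makes exactly $q$ of them. The *extended answer* to a query consists of the least index $c$ attaining the maximum in $h_W$, together with

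- the exact number $w^c\cdot u^c$, for a value oracle;
- all $k$ entries of $w^c$, for a subgradient oracle.

It determines the ordinary answer. The *record* of a run is its sequence of extended answers. A record contains $q$ indices and the values of $r$ linear forms in $W$, where $r=q$ or $r=qk$ respectively. We take $c_1<1/2$, so that $r<D$.

**Lemma A.1:** The set of $W\in\Omega$ producing a given confirming record meets at most $2^De^{-\beta^2D/32}$ of the cubes of $\Omega$.

**Proof:** We may assume that the set is non-empty. The record determines the queries, and also the value of the maximum at each query. Producing the record means that, at each query, the indicated row satisfies certain equations and every other piece is at most that value, strictly so for smaller indices. Each of these conditions involves one row. The set is therefore a product $R_1\times\dots\times R_t$.

Let $A_c\subseteq\{\pm1\}^k$ be the set of sign vectors of points of $R_c$. Put $\mu_c=|A_c|/2^k$ and $\mu=\prod_c\mu_c$. The product meets exactly $2^D\mu$ cubes.

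Let $\xi$ satisfy $\Phi$, choose $\theta$ uniformly in $\{\pm1\}^k$, and put $(u^1,u^2)=(\theta,\theta\circ\xi)$. Each $u^c$ is uniformly distributed. Let $d_c$ be its Hamming distance from $A_c$. Changing one coordinate changes this distance by at most one, so the bounded differences inequality [McDiarmid (1989)] gives

$$\mu_c=\Pr(d_c=0)\le\exp\big(-2(\mathbb Ed_c)^2/k\big).$$

By the Cauchy–Schwarz inequality, there is consequently a choice of $\theta$ for which

$$\frac1D\sum_cd_c\le\sqrt{\frac{\ln(1/\mu)}{2D}}.\tag{A.1}$$

Fix this $\theta$. Choose $w^c\in R_c$ with sign vector at distance $d_c$ from $u^c$, and put $a_c=w^c\cdot u^c/k$. Then $|a_c|\le1$ and $a_c\ge1-\eta-2d_c/k$. Let $\bar a$ be the average of the $a_c$.

By Lemma 4.1, the point with these $u^1,u^2$ and with $s=1$, $b=-1$, $y_c=a_c-\bar a$ belongs to $S$. There $f_W=1-\beta-\bar a$. The chosen $W$ produces the confirming record, so this value is at least $-\beta/2$. Using (A.1) and $\eta=\beta/4$, we obtain

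$$1-\frac\beta2\ \ge\ \bar a\ \ge\ 1-\frac\beta4-2\sqrt{\frac{\ln(1/\mu)}{2D}}.$$

Hence $\ln(1/\mu)\ge\beta^2D/32$. ▲

If $q=0$, every $W$ produces the same record, and Lemma A.1 shows that this record is not confirming. We therefore assume $q\ge1$.

**Lemma A.2:** The probability of confirmation is at most

$$t^q\Big(\frac{28D}{\beta r}\Big)^re^{-\beta^2D/32}.$$

**Proof:** Fix a sequence $\kappa\in\{1,\dots,t\}^q$. Let $E_\kappa$ be the set of $W\in\Omega$ whose record is confirming and has index sequence $\kappa$.

For arbitrary $W\in\mathbb R^D$, define a fictitious run in which the $i$th extended answer is taken from row $\kappa_i$, whether or not that row is active. The time limit and the idle calls make this run well defined. On $E_\kappa$ it coincides with the actual run.

The fictitious run reads $r$ linear forms in $W$, each determined by the values of its predecessors. Orthonormalize the forms successively. Whenever one lies in the span already obtained, replace it by the first coordinate form outside that span. This produces orthonormal vectors $\nu^1,\dots,\nu^r$ and numbers $\omega_i=\nu^i\cdot W$, where $\nu^i$ is a Borel function of $\omega_1,\dots,\omega_{i-1}$.

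For each $\omega\in\mathbb R^r$, the points $W$ giving these numbers form an affine subspace $L_\omega$ of dimension $D-r$. The fictitious record is constant on $L_\omega$. Applying Fubini's theorem $r$ times gives

$$\operatorname{vol}_D(E_\kappa)=\int_{\|\omega\|\le\sqrt D}\operatorname{vol}_{D-r}(E_\kappa\cap L_\omega)\,d\omega,\tag{A.2}$$

where the range is restricted because $\|\omega\|\le\|W\|\le\sqrt D$ on $\Omega$.

All points of $E_\kappa\cap L_\omega$ have the same confirming record. By Lemma A.1, they lie in at most $2^De^{-\beta^2D/32}$ cubes.

By the Cauchy–Binet formula, the squared volume of a subset of $L_\omega$ is the sum of the squared volumes of its projections on the $(D-r)$-dimensional coordinate subspaces. The section of one cube therefore has volume at most

$$\binom Dr^{1/2}\eta^{D-r}\le(eD/r)^{r/2}\eta^{D-r}.$$

The ball in (A.2) has volume at most $(2\pi eD/r)^{r/2}$. Dividing by $\operatorname{vol}_D(\Omega)=2^D\eta^D$, and using $e\sqrt{2\pi}<7$, we find

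$$\Pr(E_\kappa)\le\Big(\frac{7D}{\eta r}\Big)^re^{-\beta^2D/32}.$$

Sum over the $t^q$ sequences $\kappa$. ▲

**Proof of Lemma 4.3:** The function $r\ln(A/r)$ is increasing for $0<r\le A/e$. In the value case, $r=q\le c_1D/\ln t$ and $t\ge2$, so

$$\ln\Big[t^q\Big(\frac{28D}{\beta r}\Big)^r\Big]\le\frac{c_1D}{\ln t}\,\ln\frac{28\,t\ln t}{\beta c_1}\le2c_1D\Big(1+\ln\frac{28}{\beta c_1}\Big).$$

In the subgradient case, $r=qk\le c_1D$ and $t^q\le(2k)^q\le e^r$. The same logarithm is then at most $c_1D\ln(28e/(\beta c_1))$, which also satisfies the last bound.

Choose $c_1$ so small that this bound is at most $\beta^2D/64$. Lemma A.2 gives the required estimate for each fixed sequence of coin tosses, and averaging over the tosses completes the proof. ▲
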